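# A Short Proof of Long-Term Safety for Reinforcement Learning with Binary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An action that is safe now may leave a reinforcement learning (RL) agent with no safe action later. Wachi, Hashimoto and Hashimoto (2024) gave a condition that guards against this when safety feedback is binary and transitions are unknown and stochastic. We prove their guarantee from one observation: the safety predictor of the conservative policy, plus a running cost of movement, never decreases along a trajectory. This replaces ten lemmas and a corollary. We also prove the confidence bound that their argument imports. The printed theorem needs two corrections, one to its success probability and one to its conditions on the data, and we give counterexamples for both. The corrected probability is the best possible.

## 1 Introduction

In safety-critical uses of RL, a single violation can be too costly, so a bound on the average violation is not enough. The agent needs the whole remainder of its episode to be safe with high probability.

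Wachi, Hashimoto and Hashimoto (2024), abbreviated WHH, study this requirement for binary safety labels drawn from a generalized linear model (GLM). Their algorithm, LoBiSaRL, limits how far actions depart from a known conservative policy. Their main theorem says that if a pessimistic estimate of present safety exceeds the cost of the remaining departures by a margin $z$, then all remaining steps are safe with a specified probability.

Their proof tracks the feature vectors of the executed state-action pairs. At each step it passes from the executed action to the conservative action and back. It sums these bounds once over the past and once over the future, converts them to bounds on the predictor, and extends the terminal bound to intermediate times.

| | WHH | This paper |
|---|---|---|
| Quantity tracked | Features of the executed actions | One nondecreasing scalar |
| From confidence bound to theorem | Ten lemmas and a corollary | One lemma |
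| GLM confidence bound | Quoted | Proved from standard tail inequalities |

*Table 1: The two proofs compared.*

**Contributions.** We evaluate the *conservative* policy at the states that the agent visits. This gives a nondecreasing potential $h$, and the bounds on the past and the future are the two halves of $h_1\le h_t\le h_\tau$. Appendices A.2 and A.3 replace the whole of WHH's argument. Appendix A.1 proves the statistical input that they quote.

The theorem is false exactly as printed, so we correct it in two places.

1. WHH state the success probability $(1-\mu(z))^{T-t}$, where $\mu$ is the link function. We prove $\mu(z)^{T-t+1}$. This implies the printed bound for every value of $\mu(z)$ and $T-t$ at which that bound is valid.
2. WHH quote a confidence bound without its hypotheses on the data. We restore these and keep their confidence width. We also give a valid width for adaptively collected data.

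The deduction of safety from the confidence bound uses only WHH's assumptions, with their constants.

## 2 Related Work

**Long-term safety.** The model, the safety condition and the idea of measuring departures from a conservative policy are due to WHH. We know of no other proof of their theorem. Our potential is a time-dependent, discrete instance of the barrier-function argument (Ames et al. 2019). Lipschitz continuity and backup policies are also combined in safe exploration, for example by Baumann et al. (2021).

**Confidence bounds for GLMs.** WHH rely on Li, Lu and Zhou (2017, Theorem 1). That result requires independent labels given the design and a lower bound on the design's least eigenvalue. Jun et al. (2021) discuss the distinction between fixed and adaptive designs, and Lattimore (2023) studies the price of adaptivity.

We claim no new method in Appendix A.1. It is a compact version of the consistency and Taylor-expansion argument of Li, Lu and Zhou, using classical localization by convexity (Fahrmeir and Kaufmann 1985). Its adaptive case parallels their Lemma 3.

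## 3 Problem Statement

An episode has length $T$ and starts at $s_1$. At step $\tau$ the agent chooses $a_\tau$, receives a label $y_\tau=g(s_\tau,a_\tau)\in\{0,1\}$, and moves to $s_{\tau+1}\sim P(\cdot\mid s_\tau,a_\tau)$. The label $1$ means safe. The history $\mathcal H_\tau$ contains all earlier data and everything up to the choice of $a_\tau$. Rewards play no role in the theorem.

**Goal.** We seek a lower bound on $\Pr\{y_t=\dots=y_T=1\mid\mathcal H_t\}$.

**Assumptions.** The following four assumptions are those of WHH. States and actions carry metrics $d_{\mathcal S}$ and $d_{\mathcal A}$.

**Assumption 1.** The labels satisfy
$$\Pr\{y_\tau=1\mid\mathcal H_\tau\}=\mu(f^\star(s_\tau,a_\tau)),\qquad f^\star(s,a)=\langle\phi(s,a),w^\star\rangle .$$
Here $\mu:\mathbb R\to[0,1]$ is strictly increasing, $\phi(s,a)\in\mathbb R^m$ has norm at most $1$, and $\|w^\star\|_2\le\sqrt m$. Each label's noise $\varepsilon$ is $\sigma$-sub-Gaussian given its history: $\mathbb E[e^{\omega\varepsilon}\mid\text{history}]\le e^{\omega^2\sigma^2/2}$ for all real $\omega$.

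**Assumption 2.** The link has bounded first and second derivatives, and
$$\xi:=\inf\{\dot\mu(\langle v,w\rangle):\|v\|_2\le1,\ \|w-w^\star\|_2\le1\}>0 .$$
We write $M=\sup|\ddot\mu|$. It is positive because $\mu$ is bounded and nonconstant.

**Assumption 3.** The map $\phi$ is $L_\phi$-Lipschitz for the metric $d_{\mathcal S}+d_{\mathcal A}$.

**Assumption 4.** There are an $L_\sharp$-Lipschitz *conservative policy* $\pi^\sharp$ and constants $\bar d,\eta\ge0$ such that a transition from $(s,a)$ to $s'$ almost surely satisfies
$$d_{\mathcal S}(s,s')\le\bar d+\eta\, d_{\mathcal A}(a,\pi^\sharp(s)).$$

## 4 Characterizing Safety

### 4.1 The GLM Confidence Bound

Let $(\phi_j,Y_j)_{j\le n}$ be the features and labels available at step $t$, with noises $\varepsilon_j=Y_j-\mu(\langle\phi_j,w^\star\rangle)$. Put $W=\sum_j\phi_j\phi_j^\top$ and $\lambda=\lambda_{\min}(W)$, and write $\|v\|_A^2=v^\top Av$. The estimator $\hat w$ solves $\sum_j(Y_j-\mu(\langle\phi_j,\hat w\rangle))\phi_j=0$, and
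$$\ell_{\rm GLM}(s,a)=\langle\phi(s,a),\hat w\rangle-\beta\|\phi(s,a)\|_{W^{-1}}.$$

Fix $\Delta\in(0,1)$ and put $\Lambda=\log(3/\Delta)>1$. WHH's width is $\beta_0=(3\sigma/\xi)\sqrt\Lambda$. We treat two regimes.

- **(F) Fixed design.** The pair $(s_t,a_t)$ belongs to a list of at most $18/\Delta^2$ candidates. Given this list and the features $(\phi_j)_{j\le n}$, the noises are independent and $\sigma$-sub-Gaussian. The width is $\beta=\beta_0$, and the eigenvalue condition is $\lambda\ge512M^2\sigma^2\xi^{-4}(m^2+\Lambda)$.
- **(A) Adaptive design.** The data and actions are chosen by any sequential rule. The width is any $\beta\ge(2\sigma/\xi)\sqrt{m\log(1+n)+\Lambda}$, and the eigenvalue condition is $\lambda>\max\{1,\beta^2\}$.

Regime (F) with one candidate is the setting of the result that WHH quote. Regime (A) also allows their width when $4m\log(1+n)\le5\Lambda$. If the eigenvalue condition fails or $\hat w$ does not exist, we set $\ell_{\rm GLM}=-\infty$, and the agent relies on the Lipschitz bound below.

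**Lemma 1.** *In either regime, the event*
$$E_t=\{\ell_{\rm GLM}(s_t,a_t)\le f^\star(s_t,a_t)\}$$
*has probability at least $1-\Delta$. In regime (A), one event of that probability serves all steps of all episodes.*

### 4.2 A Monotone Potential

The agent respects *budgets* $x_\tau\ge d_{\mathcal A}(a_\tau,\pi^\sharp(s_\tau))$, which WHH call maximum divergences from the conservative policy. Write $X_i^j=\sum_{\tau=i}^jx_\tau$, with empty sums equal to zero, and put
$$f_\tau=f^\star(s_\tau,a_\tau),\qquad f^\sharp(s)=f^\star(s,\pi^\sharp(s)).$$
WHH define $L_1=\sqrt m\,L_\phi$, $L_2=(1+L_\sharp)\bar d$, $L_3=2+(1+L_\sharp)\eta$, and
$$\begin{aligned}
\ell_{\rm Lip}(s_t,a_t)&=f^\sharp(s_1)-L_1\{L_2t+L_3X_1^{t-1}+x_t\},\\
\mathcal F(t,x_{t:T})&=L_1\{L_2(T-t)+(L_3-1)x_t+L_3X_{t+1}^{T-1}+x_T\}.
\end{aligned}$$
Our potential is
$$h_\tau=f^\sharp(s_\tau)+L_1(1+L_\sharp)\sum_{i<\tau}(\bar d+\eta x_i).$$

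**Lemma 2.** *Almost surely $h_1\le h_2\le\dots\le h_T$. Consequently, for all $t\le\tau\le T$,*
$$f_t\ge\ell_{\rm Lip}(s_t,a_t)\qquad\text{and}\qquad f_\tau\ge f_t-\mathcal F(t,x_{t:T}).$$

### 4.3 The Long-Term Safety Guarantee

Let $\ell=\max\{\ell_{\rm GLM},\ell_{\rm Lip}\}$ and fix $z\in\mathbb R$. WHH's safety condition is
$$\ell(s_t,a_t)-\mathcal F(t,x_{t:T})\ge z.\tag{1}$$
We say that the agent *certifies* step $t$ if (1) holds with conditional probability one given $\mathcal H_t$. This covers budgets fixed at step $t$ as well as budgets tuned later subject to (1).

**Theorem 1.** *Suppose that Assumptions 1–4 hold and that the agent certifies step $t$. For any data and any width $\beta$, almost surely on $E_t$,*
$$\Pr\{y_\tau=1\ \ \forall\tau\in[t',T]\mid\mathcal H_{t'}\}\ \ge\ \mu(z)^{T-t'+1}\qquad\text{for all }t'\in[t,T].\tag{2}$$
*In particular, in regime (F) or (A), the guarantee holds with probability at least $1-\Delta$.*

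The idea is that Lemma 2 gives $f_\tau\ge f_t-\mathcal F\ge\ell-\mathcal F\ge z$ on $E_t$. Each remaining label is then safe with conditional probability at least $\mu(z)$. Taking $t=1$ covers every step of the episode without a union bound over time. Full proofs are in Appendix A.

**Remark (the printed probability).** With $p=\mu(z)$ and $\bar t=T-t$, WHH state the lower bound $1-\delta=(1-p)^{\bar t}$. Theorem 1 implies it whenever
$$p^{\bar t+1}\ge(1-p)^{\bar t}.\tag{3}$$
This includes all $t<T$ and $p\ge p_0:=(\sqrt5-1)/2\approx0.618$, since then $p^{\bar t+1}\ge p^{2\bar t}\ge(1-p)^{\bar t}$. When (3) fails, the printed bound is false by Example 1.

## 5 Counterexamples

These examples explain the corrections and are not used in the proof. Each has one state, $w^\star=0$, $\sigma=1/2$ and $\bar d=0$. During the episode the agent follows $\pi^\sharp$ with zero budgets. Thus $\mathcal F=\ell_{\rm Lip}=0$, and the labels are independent with mean $\mu(0)$.

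**Example 1 (the probability is sharp).** Given $p\in(0,1)$, translate the logistic link so that $\mu(0)=p$, and take $z=0$. Condition (1) always holds, and the probability of safety from step $t$ onward is exactly $p^{\bar t+1}$. So (2) cannot be improved, and the printed bound requires (3).

In the next two examples $T=2$, $t=1$, $\beta=\beta_0$, $z>0$ and $\mu(z)=p_0$. The printed and corrected bounds then both equal $p_0^2$, while the true probability is $\mu(0)^2<p_0^2$. Both bounds therefore fail whenever $\ell_{\rm GLM}\ge z$.

**Example 2 (an eigenvalue condition is needed).** Take $m=1$, $\phi=1$, $n=3$ and $z=1$, and drop the eigenvalue condition. Choose $\mu$ affine on $[-1,1]$ with $\mu(0)=1/2$ and $\mu(1)=p_0<2/3$. This fixes $\xi$ and $\beta_0$. Extend $\mu$ to an admissible link with $\mu(1+\beta_0)=2/3$. With probability $3/8$, exactly two of the three labels equal $1$. Then $\hat w=1+\beta_0$ and $\ell_{\rm GLM}\ge z$. The guarantee fails for every $\Delta<3/8$.

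**Example 3 (adaptive data need a larger width).** This adapts an optional-stopping example from the exercises of Lattimore and Szepesvári (2020, Chapter 20). The actions have features $e_1,\dots,e_m$ and $v=m^{-1/2}\sum_ie_i$, and $\pi^\sharp$ plays $v$. Let $z=k^{-1/2}$ and translate the logistic link so that $\mu(z)=p_0$. Then $\beta_0\le B$ for a constant $B$ independent of $m$ and $k$.

To collect the data, sample each $e_i$ $k$ times, and $k$ more times if the mean of those labels is below $\mu(0)$. Since $W\succeq kI$, at the action $v$ we have
$$\sqrt k\,\ell_{\rm GLM}\ge m^{-1/2}\sum_i\sqrt k\,\hat w_i-B.$$
Fix $m$ and let $k\to\infty$. The estimator exists with probability tending to one. By the central limit theorem and the delta method, the variables $\sqrt k\,\hat w_i$ converge in law to independent copies of
$$U=Z\,\mathbf 1\{Z\ge0\}+\tfrac12(Z+Z')\,\mathbf 1\{Z<0\},$$
where $Z,Z'$ are independent centered normals of variance $1/(p_0(1-p_0))$. Since $\mathbb EU>0$, taking first $m$ and then $k$ large makes $\Pr\{\ell_{\rm GLM}\ge z\}$ arbitrarily close to one. The eigenvalue condition of (F) holds for large $k$, so it does not prevent this failure.

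## 6 Conclusion

The long-term safety guarantee of WHH follows from the monotonicity of one scalar potential and repeated conditioning. The estimate needs to be correct only at the pair where the safety condition is checked. The resulting probability, $\mu(z)^{T-t+1}$, is optimal under these assumptions.

## A Proofs

### A.1 Proof of Lemma 1

Put $S=\sum_{j\le n}\varepsilon_j\phi_j$. We use one external result, the self-normalized inequality of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1):

> Let $(\phi_j)$ be predictable, and let $(\varepsilon_j)$ be adapted and conditionally $\sigma$-sub-Gaussian. Fix $V\succ0$ and $\gamma\in(0,1)$. With probability at least $1-\gamma$, for all $n$,
> $$\|S\|_{(V+W)^{-1}}^2\le\sigma^2\Bigl(\log\frac{\det(V+W)}{\det V}+2\log\frac1\gamma\Bigr).$$

There is nothing to prove when the eigenvalue condition fails, so we consider only data for which it holds. Put $R=\|S\|_{W^{-1}}$ and take $\gamma=\Delta/3$. With probability at least $1-\Delta/3$, whenever $V\preceq W$,
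$$R^2\le2\|S\|^2_{(V+W)^{-1}}\le2\sigma^2\Bigl(\log\frac{\det(V+W)}{\det V}+2\Lambda\Bigr).\tag{4}$$

**Localization.** The error $\hat u=\hat w-w^\star$ is defined by $G(\hat u)=S$, where
$$G(u)=\sum_j\bigl[\mu(\langle\phi_j,w^\star+u\rangle)-\mu(\langle\phi_j,w^\star\rangle)\bigr]\phi_j .$$
Suppose that $\dot\mu(\langle\phi_j,w^\star+u\rangle)\ge\kappa>0$ for all $j$ and all $\|u\|_2\le r$. We claim that
$$R<\kappa r\sqrt\lambda\quad\Longrightarrow\quad\hat u\text{ exists, is unique, and satisfies }\|\hat u\|_W\le R/\kappa.\tag{5}$$
The map $G-S$ is the gradient of a strictly convex function. Let $u$ minimize that function over $\|u\|_2\le r$. Moving toward $0$ cannot lower it, so $\langle u,G(u)-S\rangle\le0$. By the mean value theorem,
$$\kappa\|u\|_W^2\le\langle u,G(u)\rangle\le\langle u,S\rangle\le R\|u\|_W .$$
Hence $\|u\|_W\le R/\kappa$ and $\|u\|_2\le R/(\kappa\sqrt\lambda)<r$. The minimizer is interior, so it is the unique zero of $G-S$. This proves (5).

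**Regime (A).** Take $V=I$. Since $W\preceq nI$, (4) gives $R\le\xi\beta<\xi\sqrt\lambda$. Applying (5) with $(\kappa,r)=(\xi,1)$ yields $\|\hat u\|_W\le\beta$. By Cauchy–Schwarz, $\ell_{\rm GLM}\le f^\star$ at every pair and for every $n$.

**Regime (F).** Condition on the features and the list. Take $V=W$ and put $D=m+\sqrt\Lambda$. Inequality (4) and the eigenvalue condition give
$$R^2\le4\sigma^2(m+\Lambda)\le4\sigma^2D\sqrt\Lambda,\qquad \xi^2\sqrt\lambda\ge16M\sigma D.\tag{6}$$
Since $\dot\mu$ is $M$-Lipschitz, we may use $(\kappa,r)=(\xi/2,\ \xi/(2M))$. By (6), $R\le2\sigma D<4\sigma D\le\kappa r\sqrt\lambda$. Thus (5) gives $\|\hat u\|_W\le2R/\xi$.

Let $H=\sum_j\dot\mu(\langle\phi_j,w^\star\rangle)\phi_j\phi_j^\top\succeq\xi W$. Taylor's theorem gives
$$S=H\hat u+\sum_j\rho_j\phi_j,\qquad\sum_j|\rho_j|\le\frac M2\|\hat u\|_W^2\le\frac{2MR^2}{\xi^2}.$$
For a candidate with feature $v$, put $b_j=v^\top H^{-1}\phi_j$ and $q=\|v\|_{W^{-1}}/\xi$. Then
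$$\langle v,\hat u\rangle=\sum_jb_j\varepsilon_j-\sum_jb_j\rho_j.\tag{7}$$
The $b_j$ are fixed by the conditioning, and $H\succeq\xi W$ gives
$$\sum_jb_j^2=v^\top H^{-1}WH^{-1}v\le q^2,\qquad|b_j|\le\|v\|_{H^{-1}}\|\phi_j\|_{H^{-1}}\le q/\sqrt\lambda .$$

By (6), the second sum in (7) has absolute value at most $2MR^2q/(\xi^2\sqrt\lambda)\le\frac12\sigma q\sqrt\Lambda$. By Chernoff's bound, the first sum exceeds $\frac52\sigma q\sqrt\Lambda$ with probability at most $e^{-25\Lambda/8}\le(\Delta/3)^3$.

Therefore $\langle v,\hat u\rangle\le3\sigma q\sqrt\Lambda=\beta_0\|v\|_{W^{-1}}$ for every candidate, except with probability at most
$$\frac\Delta3+\frac{18}{\Delta^2}\Bigl(\frac\Delta3\Bigr)^3=\Delta.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

By Cauchy–Schwarz, $f^\star$ is $L_1$-Lipschitz. Hence $|f_\tau-f^\sharp(s_\tau)|\le L_1x_\tau$, and $f^\sharp$ is $L_1(1+L_\sharp)$-Lipschitz. Step $i$ moves the state by at most $\bar d+\eta x_i$, so $h_{i+1}\ge h_i$.

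Since $(1+L_\sharp)(\bar d+\eta x_i)=L_2+(L_3-2)x_i$, the inequalities $h_t\ge h_1$ and $h_\tau\ge h_t$, for $\tau>t$, give
$$\begin{aligned}
f_t&\ge f^\sharp(s_1)-L_1\{L_2(t-1)+(L_3-2)X_1^{t-1}+x_t\}\ \ge\ \ell_{\rm Lip}(s_t,a_t),\\
f_\tau&\ge f_t-L_1\{L_2(\tau-t)+(L_3-1)x_t+(L_3-2)X_{t+1}^{\tau-1}+x_\tau\}\ \ge\ f_t-\mathcal F(t,x_{t:T}).
\end{aligned}$$
The last step in each line compares coefficients, using $x_i\ge0$ and $L_3\ge2$. The case $\tau=t$ holds because $\mathcal F\ge0$. $\blacksquare$

### A.3 Proof of Theorem 1

Let $A\in\mathcal H_t$ be the event that $E_t$ occurs and step $t$ is certified. By Lemma 2 and (1), almost surely on $A$,
$$f_\tau\ge f_t-\mathcal F(t,x_{t:T})\ge\ell(s_t,a_t)-\mathcal F(t,x_{t:T})\ge z\qquad(t\le\tau\le T).$$
Fix $t'\in[t,T]$. Put $I_{t'-1}=\mathbf 1_A$ and $I_\tau=I_{\tau-1}y_\tau$ for $\tau\ge t'$. Since $I_{\tau-1}$ is $\mathcal H_\tau$-measurable and vanishes outside $A$,
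$$\mathbb E[I_\tau\mid\mathcal H_\tau]=I_{\tau-1}\,\mu(f_\tau)\ge\mu(z)\,I_{\tau-1}.$$
Iterating gives $\mathbb E[I_T\mid\mathcal H_{t'}]\ge\mu(z)^{T-t'+1}\mathbf 1_A$, which is (2). In regime (F) or (A), Lemma 1 gives $\Pr(E_t)\ge1-\Delta$. $\blacksquare$
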